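\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Cluster Recovery Thresholds for Semidefinite Programming:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Wu and Xu proved that semidefinite programming (SDP) attains the sharp threshold for exact recovery in three settings: two clusters of unequal sizes, a fixed number of clusters of equal size, and the binary censored block model. We give a short, self-contained proof of their result, including the polynomial error bound, the case of unknown sizes, and the converses. Two deterministic lemmas show that the SDP is exact once every vertex prefers its own cluster by more than a constant times the spectral norm of the noise. The bounds of Chernoff and Bennett then suffice to verify this condition, and no result from random matrix theory is needed. A similar argument weakens their sufficient condition for clusters with outliers.
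\end{abstract}

\section{Introduction}

In the \emph{stochastic block model} (SBM), the vertex set $[n]$ contains disjoint hidden clusters $C_1,\dots,C_r$. Edges appear independently, with probability $p=a\log n/n$ inside a cluster and $q=b\log n/n$ elsewhere, where $a>b>0$ are constants. Exact recovery asks for the clusters, given the adjacency matrix $A$. For two clusters of equal size the threshold was found in \cite{ABH,MNS}, and an SDP was shown to attain it in \cite{HWX14,Bandeira}. The main result of Hajek, Wu and Xu \cite{HWX} is that SDP remains optimal in three further settings:
\begin{itemize}
\item the SBM with two clusters of arbitrary sizes, known or unknown;
\item the SBM with a fixed number $r\ge2$ of clusters of equal size;
\item the binary censored block model on an Erd\H{o}s--R\'enyi graph.
\end{itemize}
This result is stated as Theorems \ref{thm:known}--\ref{thm:cbmconv} below, numbered as in \cite{HWX}. Our contribution is a simpler proof.

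Write $A$ as a block-constant signal plus a noise matrix $W$. The \emph{margin} of a vertex is the amount by which its edges favor its own cluster over the best competitor. Our proof of achievability uses only two facts about the random graph: above the threshold all margins are $\Omega(\log n)$, and $\|W\|\le\delta\log n$ for any fixed $\delta>0$. It differs from \cite{HWX} in three places.

First, with two unequal clusters the standard dual certificate contains a negative multiple of the all-one matrix. In \cite{HWX} this term is handled by splitting the quadratic form into three parts and applying Talagrand's inequality twice. Unknown sizes further require three size regimes and a convexity property of the threshold function. We absorb the term by one application of the Cauchy--Schwarz inequality, valid for all cluster sizes (Lemma \ref{lem:two}).

Second, for $r$ clusters the proof in \cite{HWX} solves for three families of dual variables, validates them with additional concentration estimates, and proves uniqueness separately. We bound the loss in objective value at every feasible point directly (Lemma \ref{lem:many}).

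Third, \cite{HWX} uses $\|W\|=O(\sqrt{\log n})$, derived from theorems of Seginer and Talagrand. The weaker estimate that we need follows from a union bound and an integration over level sets (Lemma \ref{lem:norm}).

\paragraph{Closest earlier work}
For two clusters we use the diagonal certificate of \cite{ABH,HWX14,Bandeira,HWX}; only its verification in the unbalanced case is new. For $r$ equal clusters, Agarwal, Bandeira, Koiliaris and Kolla \cite[Theorem 1.3]{ABKK} showed by a dual construction that, with high probability, a lower bound on the margins implies exactness. Guo, Fang and Lu \cite{GFL} use their certificate to compare the objective gap with the $\ell_1$ error when $r$ is of order $\log n$. Lemma \ref{lem:many} is a deterministic, primal counterpart of the certificates in \cite{HWX,ABKK}. Perry and Wein \cite{PW} reach the threshold for any fixed number of unequal clusters with a more elaborate certificate. Fei and Chen split the error along the span of the cluster indicators, as we do. They obtain unspecified constants for $r$ clusters \cite{FC17}, and sharp ones for two equal clusters and the censored model \cite{FC19}. See \cite{LCX} for a survey.

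\paragraph{Further sources of the techniques}
The variational form of the threshold is the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS}. Our converse combines their idea of exchanging vertices of equal degree profile with the decoupling device of \cite{ABH}. Bounding eigenvalues through discrepancy goes back to Kahn and Szemer\'edi \cite{FKS}; see also \cite{FO}. The deterministic part of Lemma \ref{lem:norm} is a crude form of the converse mixing lemma of Bilu and Linial \cite{BL}. Rank-one blocks with prescribed row and column sums, which we use only for Theorem \ref{thm:gen}, appear in the certificates of \cite{IMPV,PW}.

\paragraph{Notation}
The symbols $\Id$, $\J$, $\one$ stand for the identity matrix, the all-one matrix and the all-one vector, and $\one_T$ for the indicator vector of a set $T$. The spectral norm is $\|\cdot\|$. We write $X\succeq0$ for a symmetric positive semidefinite matrix and $X\ge0$ for an entrywise nonnegative one. Let $e(i,T)=\sum_{j\in T}A_{ij}$, $\xi_k=\one_{C_k}$ and $Z^*=\sum_{k=1}^r\xi_k\xi_k^\top$. With two clusters, let $\sigma^*=\xi_1-\xi_2$ and $Y^*=\sigma^*(\sigma^*)^\top$. In the SBM the noise matrix is defined by
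\begin{equation}\label{eq:W}
A=q\J+(p-q)Z^*+W .
\end{equation}
We set $\bar\rho=1-\rho$ and
\[
\tau=\frac{a-b}{\log(a/b)},\qquad \lambda^*=\frac{\tau\log n}{n},\qquad I(\mu,x)=\mu-x+x\log\frac{x}{\mu},
\]
with $I(0,0)=0$. As a logarithmic mean, $\tau$ satisfies $b<\tau<(a+b)/2$. ``With high probability'' means with probability at least $1-n^{-\Omega(1)}$, uniformly over the admissible true clusters.

\section{Binary asymmetric SBM}\label{sec:two}

\subsection{Known cluster size}

Fix $\rho\in[0,1/2]$, and let the two clusters have sizes $K=\lceil\rho n\rceil$ and $n-K$. The relaxation of maximum likelihood is
\begin{equation}\label{sdp:known}
\max\big\{\ip{A}{Y}:\ Y\succeq0,\ Y_{ii}=1\ \forall i,\ \ip{\J}{Y}=(2K-n)^2\big\}.
\end{equation}
With $\gamma=\sqrt{(\bar\rho-\rho)^2\tau^2+4\rho\bar\rho ab}$, define
\begin{equation}\label{eq:eta}
\eta(\rho,a,b)=\frac{a+b}{2}-\gamma+\frac{(\bar\rho-\rho)\tau}{2}
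\log\frac{\rho\,(\gamma+(\bar\rho-\rho)\tau)}{\bar\rho\,(\gamma-(\bar\rho-\rho)\tau)},
\end{equation}
extended to $\rho=0$ by continuity.

\begin{theorem}\label{thm:known}
If $\eta(\rho,a,b)>1$, then with high probability $Y^*$ is the unique solution of \eqref{sdp:known}.
\end{theorem}

\begin{theorem}\label{thm:knownconv}
Let $\rho>0$ and $\eta(\rho,a,b)<1$, and let $C_1$ be a uniformly random set of size $K$. Then every estimator of $Y^*$ is correct with probability tending to zero.
\end{theorem}

The condition $\rho>0$ is implicit in \cite{HWX}, since for $\rho=0$ there is only one admissible partition.

\subsection{Unknown cluster size}

When $K$ is unknown, a penalty takes the place of the size constraint:
\begin{equation}\label{sdp:unknown}
\max\big\{\ip{A-\lambda^*\J}{Y}:\ Y\succeq0,\ Y_{ii}=1\ \forall i\big\}.
\end{equation}

\begin{theorem}\label{thm:unknown}
If $(\sqrt a-\sqrt b)^2>2$, then with high probability $Y^*$ is the unique solution of \eqref{sdp:unknown}, uniformly over $0\le K\le n$.
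\end{theorem}

Theorems \ref{thm:known} and \ref{thm:unknown} are proved together in Section \ref{pf:two}.

\section{SBM with multiple equal-sized clusters}\label{sec:many}

Fix $r\ge2$ and let each of the $r$ clusters have size $K=n/r$. The relaxation is
\begin{equation}\label{sdp:many}
\max\big\{\ip{A}{Z}:\ Z\succeq0,\ Z\ge0,\ Z_{ii}=1\ \forall i,\ Z\one=K\one\big\}.
\end{equation}

\begin{theorem}\label{thm:many}
If $\sqrt a-\sqrt b>\sqrt r$, then with high probability $Z^*$ is the unique solution of \eqref{sdp:many}.
\end{theorem}

\begin{theorem}\label{thm:manyconv}
Let $\sqrt a-\sqrt b<\sqrt r$, and let the partition into $r$ equal clusters be uniformly random. Then every estimator of $Z^*$ is correct with probability tending to zero.
\end{theorem}

The same threshold was reached by two-stage algorithms in \cite{YP,AS}.

\section{Binary censored block model}\label{sec:cbm}

In this model, studied in \cite{ABBS}, the vector $\sigma^*\in\{\pm1\}^n$ is arbitrary, $p=a\log n/n$, and $\epsilon\in[0,1/2]$ is fixed. The matrix $A$ is symmetric with zero diagonal. Independently for $i<j$, the product $\sigma_i^*\sigma_j^*A_{ij}$ equals $1$, $-1$ or $0$ with probabilities $p(1-\epsilon)$, $p\epsilon$ and $1-p$. The noise matrix is now $W=A-(1-2\epsilon)pY^*$, and the relaxation is
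\begin{equation}\label{sdp:cbm}
\max\big\{\ip{A}{Y}:\ Y\succeq0,\ Y_{ii}=1\ \forall i\big\}.
\end{equation}

\begin{theorem}\label{thm:cbm}
If $a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2>1$, then with high probability $Y^*$ is the unique solution of \eqref{sdp:cbm}.
\end{theorem}

\begin{theorem}\label{thm:cbmconv}
Let $a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2<1$, and let $\sigma^*$ be uniform on $\{\pm1\}^n$. Then every estimator of $Y^*$ is correct with probability tending to zero.
\end{theorem}

\section{General cluster structure}\label{sec:gen}

This section is a supplement, and Theorems \ref{thm:known}--\ref{thm:cbmconv} do not depend on it. Consider the SBM with a fixed number of clusters of sizes $K_k=\rho_kn$, where the $\rho_k$ are fixed and $\rho_{\min}=\min_k\rho_k>0$. The remaining vertices form a set $C_0$ of outliers. Let $\mathcal F=\{Z: Z\succeq0,\ Z\ge0,\ Z_{ii}\le1\ \forall i\}$. The two programs proposed in \cite{HWX} are
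\begin{gather}
\max\Big\{\ip{A}{Z}:\ Z\in\mathcal F,\ \ip{\Id}{Z}=\textstyle\sum_kK_k,\ \ip{\J}{Z}=\sum_kK_k^2\Big\},\label{sdp:gen}\\
\max\big\{\ip{A-\lambda\J-\kappa\Id}{Z}:\ Z\in\mathcal F\big\}.\label{sdp:genpen}
\end{gather}

\begin{theorem}\label{thm:gen}
Suppose $t\in(b,a)$ satisfies $\rho_{\min}I(a,t)>1$ and $\rho_{\min}I(b,t)>1$, the latter being unnecessary if $C_1=[n]$. Let $\lambda=t\log n/n$. There is a constant $c>0$ such that, with high probability, $Z^*$ is the unique solution of \eqref{sdp:gen}, and of \eqref{sdp:genpen} for every $\kappa$ with $2\|W\|\le\kappa\le c\log n$.
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 8]{HWX} imply ours with $t=b+\psi_1+\psi_2$ in their notation, because $I(b,\cdot)$ increases on $[b,\infty)$. Their penalty $\kappa=C\sqrt{\log n}$ is admissible for large $C$, since $\|A-\E A\|=O(\sqrt{\log n})$ with high probability for independent edges of probability $O(\log n/n)$ \cite[Theorem 5.2]{LR}. We use that estimate nowhere else. For $t=\tau$ both of our conditions read $\rho_{\min}I(b,\tau)>1$. This matches the necessary condition in the presence of outliers recorded in \cite[Remark 2]{HWX}, where the sufficient condition was shown to be within a factor of four of it.
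\end{remark}

\section{Conclusions}

In each of the three settings, exactness of the SDP follows from a deterministic comparison of the smallest margin with $\|W\|$. The constant in that comparison does not affect the threshold, because $\|W\|$ is negligible against $\log n$. The threshold therefore comes from a Chernoff bound at a single vertex. We have not optimized the dependence on $r$; for a growing number of clusters see \cite{ABKK,GFL}. We also do not revisit the data-driven choice of $\lambda^*$ in \cite[Appendix B]{HWX}.

\section{Proofs}

\subsection{Two probabilistic estimates}

Let $X$ be a sum of independent centered variables, each at most $1$ in absolute value, with total variance at most $v$. Bennett's inequality \cite{Bennett} states that $\prob{|X|\ge t}\le2\exp(-v\psi(t/v))$, where $\psi(z)=(1+z)\log(1+z)-z$. Since $\psi(z)\ge\frac z2\log(1+z)$ for $z\ge0$,
\begin{equation}\label{eq:bennett}
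\prob{|X|\ge t}\le2(1+t/v)^{-t/2}.
\end{equation}

\begin{lemma}\label{lem:norm}
In each of the models above, for every fixed $\delta>0$, with high probability $\|W\|\le\delta\log n$.
\end{lemma}

\begin{proof}
The matrix $W$ differs from $A-\E A$ by a diagonal matrix of norm at most $p$. In the censored model, $A$ is a difference of two adjacency matrices, each with independent edges. So it suffices to bound $\|A-\E A\|$ for a graph with independent edges of probability at most $p$. Let $U$ be the upper triangular part of $A-\E A$. By \eqref{eq:bennett} applied to the degrees, there is $C=C(a)$ such that, with high probability, every row and column of $U$ has $\ell_1$ norm at most $C\log n$.

Fix $L>1$. We claim that with high probability
\begin{equation}\label{eq:disc}
|\one_S^\top U\one_T|\le L^{-2}(|S|+|T|)\log n\qquad\text{for all }S,T\subset[n].
\end{equation}
For $1\le m\le2n$ put $z=n/(aL^2m)$. There are $\binom{2n}{m}\le(2\ee aL^2z)^m$ pairs with $|S|+|T|=m$. By \eqref{eq:bennett} with $v=pm^2$, the probability that one of them violates \eqref{eq:disc} is at most
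\[
2\Big[2\ee aL^2(1+z)^{1-\log n/(2L^2)}\Big]^m .
\]
As $z\ge1/(2aL^2)$, the bracket is $n^{-\Omega(1)}$ uniformly in $m$. Summing over $m$ proves the claim.

Let $x,y$ be nonnegative vectors of Euclidean norm at most $1$, with level sets $S_s=\{i:x_i>s\}$ and $T_t=\{j:y_j>t\}$. Then
\[
x^\top Uy=\int_0^\infty\!\!\int_0^\infty\one_{S_s}^\top U\one_{T_t}\,ds\,dt .
\]
By \eqref{eq:disc}, the cone $1/L\le s/t\le L$ contributes, in absolute value, at most
\[
\frac{\log n}{L^2}\Big(\int_0^\infty Ls\,|S_s|\,ds+\int_0^\infty Lt\,|T_t|\,dt\Big)
=\frac{\log n}{L}\cdot\frac{\|x\|_2^2+\|y\|_2^2}{2}\le\frac{\log n}{L}.
\]
The part of the rectangle $[0,x_i]\times[0,y_j]$ outside the cone has area at most $(x_i^2+y_j^2)/(2L)$. Hence the rest of the integral is at most $\sum_{i,j}|U_{ij}|(x_i^2+y_j^2)/(2L)\le C\log n/L$ in absolute value. Splitting arbitrary unit vectors into positive and negative parts gives $\|A-\E A\|\le2\|U\|\le8(C+1)\log n/L$. Now take $L$ large.
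\end{proof}

The margins in the SBM are governed by the function
\[
D(u,v)=\max_{0\le s\le1}\big\{uf(s)+vf(1-s)\big\},\qquad f(s)=(1-s)a+sb-a^{1-s}b^s ,
\]
which is symmetric and continuous in $u,v\ge0$. Taking $s=1/2$ gives
\begin{equation}\label{eq:half}
D(u,v)\ge\frac{u+v}{2}(\sqrt a-\sqrt b)^2,
\end{equation}
with equality when $u=v$ because $f$ is concave. Carrying out the maximization gives $D(\rho,\bar\rho)=\eta(\rho,a,b)$; see Appendix \ref{app:D}.

\begin{lemma}\label{lem:margin}
In the SBM, let $k\ne l$, $|C_k|=un$ and $|C_l|=vn$, where $v=0$ is allowed. For $i\in C_k$ and $\delta\ge0$,
\[
\prob{e(i,C_k)-e(i,C_l)-\lambda^*(|C_k|-|C_l|)\le\delta\log n}\le\ee\,n^{\delta\log(a/b)-D(u,v)}.
\]
\end{lemma}

\begin{proof}
Call the variable on the left $X$. The two edge counts are independent binomials with parameters $(un-1,p)$ and $(vn,q)$. For $s\in[0,1]$ and $\theta=s\log(a/b)$ we have $\theta\tau=s(a-b)$, so
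\[
\log\E\,\ee^{-\theta X}\le1+\big[ua(\ee^{-\theta}-1)+vb(\ee^{\theta}-1)+\theta\tau(u-v)\big]\log n
=1-\big[uf(s)+vf(1-s)\big]\log n .
\]
Apply Markov's inequality with the best $s$.
\end{proof}

\subsection{Proofs for Section \ref{sec:two}: Binary asymmetric SBM}\label{pf:two}

\begin{lemma}\label{lem:two}
Let $\sigma\in\{\pm1\}^n$ and $M=\alpha\sigma\sigma^\top+\beta\J+W$, where $W$ is symmetric and $0\le\beta<\alpha$. Put $d_i=\sigma_i(M\sigma)_i$ and $d=\min_id_i$. If
\[
(1-\beta/\alpha)^2\,d>\|W\|,
\]
then $\sigma\sigma^\top$ is the unique maximizer of $\ip{M}{Y}$ over all $Y\succeq0$ with unit diagonal.
\end{lemma}

\begin{proof}
Let $\theta=1-\beta/\alpha$ and $m=\one^\top\sigma/n$. Without noise, $d_i$ would equal $\bar d_i=n(\alpha+\beta m\sigma_i)\ge n\alpha\theta$. We have
\[
\sum_i\frac1{\bar d_i}=\frac{\alpha-\beta m^2}{\alpha^2-\beta^2m^2}\le\frac1\alpha,
\qquad
\sum_i|d_i-\bar d_i|=\|W\sigma\|_1\le n\|W\|\le n\theta^2d .
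\]
Since $d_i\bar d_i\ge dn\alpha\theta>0$, it follows that $\sum_i1/d_i\le(1+\theta)/\alpha$. By the Cauchy--Schwarz inequality, every $x\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:CS}
\beta\,x^\top\J x\le\beta\Big(\sum_i\frac1{d_i}\Big)\sum_id_ix_i^2\le(1-\theta^2)\sum_id_ix_i^2 .
\end{equation}
Let $S=\diag(d_i)-M$, so that $S\sigma=0$. For a unit vector $x\perp\sigma$, \eqref{eq:CS} gives $x^\top Sx\ge\theta^2d-\|W\|>0$. Thus $S\succeq0$ and its kernel is spanned by $\sigma$. For feasible $Y$ we get $\ip{M}{\sigma\sigma^\top-Y}=\ip{S}{Y}\ge0$. Equality forces $Y$ to be a multiple of $\sigma\sigma^\top$, and the unit diagonal then gives $Y=\sigma\sigma^\top$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:known} and \ref{thm:unknown}]
Since $Z^*=(\J+Y^*)/2$, the matrix $M=A-\lambda^*\J$ has the form in Lemma \ref{lem:two} with $\sigma=\sigma^*$, $\alpha=\frac{p-q}2$ and $\beta=\frac{p+q}2-\lambda^*$. The ratio $\beta/\alpha$ is a constant in $(0,1)$, because $b<\tau<(a+b)/2$. Each $d_i$ is the variable of Lemma \ref{lem:margin}.

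The exponent $D(K/n,1-K/n)$ exceeds a constant greater than $1$ for large $n$. In Theorem \ref{thm:known} this holds because it converges to $\eta(\rho,a,b)$. In Theorem \ref{thm:unknown} it holds for every $K$ by \eqref{eq:half}. By Lemma \ref{lem:margin} with a small fixed $\delta>0$ and a union bound, $d\ge\delta\log n$ with high probability. Lemmas \ref{lem:norm} and \ref{lem:two} then show that $Y^*$ is the unique solution of \eqref{sdp:unknown}. It is also the unique solution of \eqref{sdp:known}, whose feasible set is smaller, contains $Y^*$, and makes the penalty constant.
\end{proof}

\subsection{Proofs for Section \ref{sec:many}: Multiple equal-sized clusters}

For $i\in C_k$ define the margin $\Delta_i=e(i,C_k)-\max_{l\ne k}e(i,C_l)$, and let $\Delta=\min_i\Delta_i$.

\begin{lemma}\label{lem:many}
Let $A$ be any symmetric matrix, and define $W$ by \eqref{eq:W}. Every $Z$ feasible for \eqref{sdp:many} satisfies
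\[
\ip{A}{Z^*-Z}\ge\frac{\Delta-(r+3)\|W\|}{2K}\sum_{i,j}|Z^*_{ij}-Z_{ij}| .
\]
\end{lemma}

\begin{proof}
Put $w=\|W\|$ and $H=Z^*-Z$. The matrix $H$ has zero diagonal and zero row sums. Since $0\le Z_{ij}\le1$, it is nonnegative inside clusters and nonpositive across them. For $i\in C_k$ set
\[
h_i=\frac1K\sum_{j\in C_k}H_{ij}=\frac1K\sum_{j\notin C_k}|H_{ij}|,\qquad
\bar h_k=\frac1K\sum_{j\in C_k}h_j,\qquad
h=\sum_{j=1}^nh_j .
\]
Then $\sum_{i,j}|H_{ij}|=2Kh$. Let $P=Z^*/K$, the orthogonal projection onto the span of the $\xi_k$, and let $Q=\Id-P$. We have $QZ^*=Q\J=0$, so $-QHQ=QZQ\succeq0$. Computing the diagonal of this matrix gives
\begin{equation}\label{eq:diag}
(QZQ)_{ii}=2h_i-\bar h_k\ge0\quad(i\in C_k),\qquad\Tr(QZQ)=h .
\end{equation}
We bound the three terms in the identity
\begin{equation}\label{eq:split}
\ip{A}{H}=\ip{QAQ}{H}-\ip{PAP}{H}+2\ip{AP}{H}.
\end{equation}
By \eqref{eq:diag}, $\ip{QAQ}{H}=-\ip{W}{QZQ}\ge-wh$. The entries of $PWP$ have the form $\xi_k^\top W\xi_l/K^2$ and are at most $w/K$ in absolute value, so
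\[
\ip{PAP}{H}=K(p-q)h+\ip{PWP}{H}\le K(p-q)h+2wh .
\]
For the last term, note that $(AP)_{ij}=e(i,C_l)/K$ when $j\in C_l$. By the sign pattern of $H$, row $i$ contributes at least $\Delta_ih_i$ to $\ip{AP}{H}$. Also $\Delta_i\ge K(p-q)-\sum_l|(W\xi_l)_i|$, and $\sum_{i\in C_k}|(W\xi_l)_i|\le\sqrt K\,\|W\xi_l\|_2\le Kw$. Hence the average of $\Delta_i$ over any cluster is at least $K(p-q)-rw$. Using \eqref{eq:diag},
\[
2\ip{AP}{H}\ge\sum_k\sum_{i\in C_k}\Delta_i(2h_i-\bar h_k)+\sum_k\bar h_k\sum_{i\in C_k}\Delta_i
\ge\Delta h+\big(K(p-q)-rw\big)h .
\]
The terms $K(p-q)h$ cancel in \eqref{eq:split}, which leaves $\ip{A}{H}\ge(\Delta-(r+3)w)h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Here $D(1/r,1/r)=(\sqrt a-\sqrt b)^2/r>1$. By Lemma \ref{lem:margin} and a union bound over the $n(r-1)$ pairs $(i,l)$, there is $\delta>0$ such that $\Delta\ge\delta\log n$ with high probability. By Lemma \ref{lem:norm}, $\Delta>(r+3)\|W\|$ with high probability. Lemma \ref{lem:many} then gives $\ip{A}{Z}<\ip{A}{Z^*}$ for every feasible $Z\ne Z^*$.
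\end{proof}

\subsection{Proofs for Section \ref{sec:cbm}: Binary censored block model}

\begin{proof}[Proof of Theorem \ref{thm:cbm}]
The hypothesis forces $\epsilon<1/2$. We use Lemma \ref{lem:two} with $M=A$, $\alpha=(1-2\epsilon)p$ and $\beta=0$, so that $d_i=\sum_j\sigma^*_i\sigma^*_jA_{ij}$. Let $\phi(\theta)=1-(1-\epsilon)\ee^{-\theta}-\epsilon\ee^{\theta}$. Its supremum over $\theta>0$ is $(\sqrt{1-\epsilon}-\sqrt\epsilon)^2$, so we can fix $\theta>0$ with $a\phi(\theta)>1$. By Markov's inequality,
\[
\prob{d_i\le\delta\log n}\le n^{\theta\delta}\big(1-p\phi(\theta)\big)^{n-1}\le\ee\,n^{\theta\delta-a\phi(\theta)} .
\]
For small $\delta>0$, a union bound gives $d\ge\delta\log n$ with high probability. Lemmas \ref{lem:norm} and \ref{lem:two} finish the proof.
\end{proof}

\subsection{Proofs of the converses}

\begin{proof}[Proof of Theorems \ref{thm:knownconv}, \ref{thm:manyconv} and \ref{thm:cbmconv}]
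We exhibit many partitions with the same likelihood as the true one. Condition on the true clusters. Both $C_1$ and $C_2$ have size $\Omega(n)$; in the censored model this holds with probability tending to one. Let $T$ consist of $\lfloor n/\log^2n\rfloor$ vertices from each. To every $i\in T$ we attach two counts, and we call $i$ \emph{ambiguous} if they equal $\lfloor x\log n\rfloor$ and $\lfloor y\log n\rfloor$ respectively.
\begin{itemize}
\item In the SBM the counts are $e(i,C_1\setminus T)$ and $e(i,C_2\setminus T)$. Let $u,v$ be the limiting proportions of $C_1,C_2$. Put $E=D(u,v)$ and take $x,y$ from Lemma \ref{lem:D}, so that
\[
I(ua,x)+I(vb,y)=I(ub,x)+I(va,y)=E .
\]
\item In the censored model the counts are the numbers of $j\notin T$ with $\sigma_i^*\sigma_j^*A_{ij}$ equal to $1$ and to $-1$. Put $E=a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2$ and $x=y=a\sqrt{\epsilon(1-\epsilon)}$, so that $I(a(1-\epsilon),x)+I(a\epsilon,y)=E$.
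\end{itemize}
In each theorem the hypothesis says that $E<1$. The two counts are independent binomials, or two cells of a trinomial, with $\Theta(n)$ trials. If their means are $(\mu+o(1))\log n$ and $(\nu+o(1))\log n$, Stirling's formula shows that they take the prescribed values with probability $n^{-I(\mu,x)-I(\nu,y)+o(1)}$. So each $i\in T$ is ambiguous with probability $n^{-E+o(1)}$. These events depend on disjoint sets of vertex pairs, none inside $T$, and are therefore independent of each other and of the edges inside $T$.

Fix an integer $m$. Since $E<1$, with probability tending to one each of $C_1,C_2$ contains at least $m$ ambiguous vertices. Select the first $m$ in each. The conditional probability that a selected vertex has a neighbor in $T$ is at most $2m|T|p\to0$. Suppose that none does, and exchange a selected vertex of $C_1$ with one of $C_2$. This preserves the cluster sizes. It also preserves the number of edges inside clusters in the SBM, and the number of edges with $A_{ij}=\sigma_i\sigma_j$ in the censored model. Hence it preserves the likelihood. For large $n$, different exchanges give different partitions.

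The prior on partitions is uniform. Thus, with probability tending to one, the posterior $\pi(\cdot\mid A)$ gives the true partition mass at most $1/m$. Any estimator $\widehat Z$ of the partition therefore satisfies
\[
\mathbb P\{\widehat Z=Z^*\}\le o(1)+\E\Big[\pi(\widehat Z\mid A)\,\one_{\{\pi(\widehat Z\mid A)\le1/m\}}\Big]\le o(1)+\frac1m .
\]
Since $m$ is arbitrary, and $Y^*=2Z^*-\J$ for two clusters, the three theorems follow.
\end{proof}

\subsection{Proofs for Section \ref{sec:gen}: General cluster structure}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $M=A-\lambda\J$, $w=\|W\|$, and $g_l=M\xi_l$ for $l\in[r]$. As in Lemma \ref{lem:margin},
\[
\E\,(t/a)^{g_l(i)}\le\ee\,n^{-\rho_lI(a,t)}\quad(i\in C_l),\qquad
\E\,(t/b)^{g_l(i)}\le n^{-\rho_lI(b,t)}\quad(i\notin C_l).
\]
So for some $\delta>0$, with high probability, $g_l\ge\delta\log n$ on $C_l$ and $g_l\le-\delta\log n$ off $C_l$, for every $l$. By Lemma \ref{lem:norm} we may also assume $2w\le c\log n$, where $c\le1$ will be chosen small. The implied constants below do not depend on $c$.

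The sum $m_{kl}=\xi_k^\top M\xi_l$ is positive for $k=l$ and negative otherwise. Also $\delta K_k\log n\le|m_{kl}|\le n\|M\|$, so $|m_{kl}|=\Theta(n\log n)$. Define a symmetric matrix $N$ by setting, for $k,l\in[r]$,
\[
N_{ij}=N_{ji}=\begin{cases}
g_l(i)g_k(j)/m_{kl},& i\in C_k,\ j\in C_l,\\
g_l(i)/K_l,& i\in C_0,\ j\in C_l,\\
q-\lambda,& i,j\in C_0 .
\end{cases}
\]
Its entries are positive and $\Omega(\log n/n)$ inside $C_1,\dots,C_r$, and negative elsewhere. Moreover $N\xi_l=M\xi_l$ for $l\in[r]$. With $P=\sum_{k=1}^r\xi_k\xi_k^\top/K_k$ and $Q=\Id-P$, this gives $M-N=Q(M-N)Q$. Let $v_{kl}$ agree with $Qg_l$ on $C_k$ and vanish elsewhere. On $C_k$ we have $Qg_l=QW\xi_l$, so $\|v_{kl}\|_2\le w\sqrt n$. Since $Q\one=\one_{C_0}$,
\[
QMQ=(q-\lambda)\one_{C_0}\one_{C_0}^\top+QWQ,\qquad
QNQ=(q-\lambda)\one_{C_0}\one_{C_0}^\top+\sum_{k,l\in[r]}\frac{v_{kl}v_{lk}^\top}{m_{kl}} .
\]
Hence $\|M-N\|\le w+O(w^2/\log n)\le2w\le\kappa$ if $c$ is small.

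Let $Z\in\mathcal F$ and $H=Z^*-Z$. Since $-QHQ=QZQ\succeq0$, we have $\ip{M-N}{H}\ge-\kappa\Tr(QZQ)=\kappa\ip{Q}{H}$. Therefore
\[
\ip{M-\kappa\Id}{H}\ge\ip{N-\kappa P}{H}.
\]
For small $c$, the matrix $N-\kappa P$ is positive inside clusters, where $H\ge0$, and negative elsewhere, where $H\le0$. So the right side is positive unless $H=0$. This proves the claim for \eqref{sdp:genpen}. The claim for \eqref{sdp:gen} follows on taking $\kappa=c\log n$, because both penalties are constant on its feasible set.
\end{proof}

\appendix
\section{Evaluation of the threshold function}\label{app:D}

\begin{lemma}\label{lem:D}
For $u,v>0$ there are $x,y>0$ with $D(u,v)=I(ua,x)+I(vb,y)=I(ub,x)+I(va,y)$. Moreover, $D(\rho,\bar\rho)=\eta(\rho,a,b)$ for $\rho\in[0,1/2]$.
\end{lemma}

\begin{proof}
The function $uf(s)+vf(1-s)$ is strictly concave and vanishes at $0$ and $1$, so its maximizer $s$ is interior. Put $x=ua^{1-s}b^s$, $y=va^sb^{1-s}$ and $\ell=\log(a/b)$. Stationarity reads $\ell(y-x)=(a-b)(v-u)$. Hence
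\[
D(u,v)=ua+vb-x-y+s\ell(y-x)=ub+va-x-y-(1-s)\ell(y-x),
\]
and these two expressions are $I(ua,x)+I(vb,y)$ and $I(ub,x)+I(va,y)$.

Now let $(u,v)=(\rho,\bar\rho)$ with $\rho>0$. Then $y-x=(\bar\rho-\rho)\tau$ and $xy=\rho\bar\rho ab$, so $x+y=\gamma$. Also $(2s-1)\ell=\log\frac{\rho y}{\bar\rho x}$. Averaging the two expressions gives
\[
D(\rho,\bar\rho)=\frac{a+b}2-\gamma+\frac{y-x}{2}\log\frac{\rho y}{\bar\rho x},
\]
which is \eqref{eq:eta}. The case $\rho=0$ follows by continuity.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABBS} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 1(1):10--22, 2014.

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62(1):471--487, 2016.

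\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

\bibitem{ABKK} N.~Agarwal, A.~S. Bandeira, K.~Koiliaris, and A.~Kolla. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323, 2015.

\bibitem{Bandeira} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 18:345--379, 2018.

\bibitem{Bennett} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45, 1962.

\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5):495--519, 2006.

\bibitem{FC17} Y.~Fei and Y.~Chen. Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. \emph{IEEE Trans. Inform. Theory}, 65(1):551--571, 2019.

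\bibitem{FC19} Y.~Fei and Y.~Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.

\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 27(2):251--275, 2005.

\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue in random regular graphs. In \emph{Proc. 21st ACM STOC}, pages 587--598, 1989.

\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

\bibitem{HWX14} B.~Hajek, Y.~Wu, and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 62(5):2788--2797, 2016.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. \emph{IEEE Trans. Inform. Theory}, 62(10):5918--5937, 2016. arXiv:1502.07738.

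\bibitem{IMPV} T.~Iguchi, D.~G. Mixon, J.~Peterson, and S.~Villar. On the tightness of an SDP relaxation of $k$-means. arXiv:1505.04778, 2015.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43(1):215--237, 2015.

\bibitem{LCX} X.~Li, Y.~Chen, and J.~Xu. Convex relaxation methods for community detection. arXiv:1810.00315, 2018.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. In \emph{Proc. 47th ACM STOC}, pages 69--75, 2015.

\bibitem{PW} A.~Perry and A.~S. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605, 2015.

\bibitem{YP} S.-Y. Yun and A.~Proutiere. Accurate community detection in the stochastic block model via spectral algorithms. arXiv:1412.7335, 2014.

\end{thebibliography}
\end{document}
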